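# Glocal Smoothness at the Optimal Rate: Local smoothness helps outside the local region

Claude

*Autonomous unpublished manuscript*

## Abstract

Fox, Mishkin, Vaswani and Schmidt (2026) analyze strongly convex functions that are $L$-smooth everywhere and $L_*$-smooth where the sub-optimality is at most $\delta$. Their bounds, like later accelerated bounds, pay for $L$ until the local region is reached. We show that this two-phase form can be sub-optimal by an unbounded factor, and we determine the optimal complexity. With $\kappa=L/\mu$, $\kappa_*=L_*/\mu\ge2$, initial sub-optimality $\Delta_0>2\delta$ and accuracy $\epsilon\le\delta/32$, it is

$$
\Theta\left(\sqrt{\kappa}\,\log\frac{\sqrt\kappa+\kappa_*\Delta_0/\delta}{\sqrt\kappa+\kappa_*}+\sqrt{\kappa_*}\,\log\frac{\delta}{\epsilon}\right),
$$

which stays bounded as $L\to\infty$. The upper bound is attained by a line-search method that knows no problem constants. The lower bound holds in high dimension for all deterministic first-order methods, even if they can optimize exactly along lines. Both bounds extend to smoothness constants that depend on the sublevel set in an arbitrary monotone way.

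## 1 Reaching the Local Region

Consider minimizing a differentiable, $\mu$-strongly convex function $f:\mathbb R^d\to\mathbb R$ with minimizer $w_*$ and minimum $f_*$. Write

$$S_s=\{w: f(w)-f_*\le s\}.$$

We start at $w_0\in S_{\Delta_0}$ and seek a point of $S_\epsilon$, where $\epsilon<\Delta_0$.

Fox et al. (2026) call $f$ *glocally $(L,L_*,\delta)$-smooth* if $\nabla f$ is $L$-Lipschitz on $\mathbb R^d$ and $L_*$-Lipschitz on $S_\delta$. Their main theorem concerns gradient descent with exact line optimization, or GD(LO). It states that

$$
\left\lceil\kappa\log(\Delta_0/\delta)\right\rceil+\left\lceil\kappa_*\log(\delta/\epsilon)\right\rceil \tag{1}
$$

iterations suffice, where $\kappa=L/\mu$ and $\kappa_*=L_*/\mu$. Since GD(LO) has no parameters, (1) holds for every valid pair $(L_*,\delta)$ at once.

Acceleration suggests that the best possible bound should be

$$
\sqrt\kappa\log(\Delta_0/\delta)+\sqrt{\kappa_*}\log(\delta/\epsilon). \tag{2}
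$$

This turns out to be false. Local smoothness forces $S_\delta$ to contain a ball around $w_*$. By convexity, each gradient computed outside $S_\delta$ separates its query point from this entire ball, however large $L$ is. A method can therefore profit from $L_*$ well before it enters $S_\delta$.

In Section 3 we determine the size of this effect. We give a parameter-free method and a lower bound that matches it up to an absolute constant. Like GD(LO), the method uses only gradients, function values and line optimizations, and it adapts to all values of $\delta$ simultaneously. Section 4 removes the line optimizations when the constants are known. Section 5 treats related assumptions.

## 2 Is Acceleration the Best We Can Do?

Some change of algorithm is needed to improve the order of (1), because GD(LO) can require $\Omega(\kappa\log(\Delta_0/\epsilon))$ iterations on quadratics (de Klerk et al., 2017). For an accelerated method that knows $\mu$, Fox et al. (2026) prove (2) up to constants and an extra factor $\kappa$ inside the first logarithm. They give no lower bound.

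Restart and bundle methods can adapt to unknown growth (Roulet and d'Aspremont, 2020; Renegar and Grimmer, 2022; Jiang et al., 2026). The closest result is due to Kuruzov et al. (2026). Up to initialization terms, their parameter-free method costs $\sum_j(1+\sqrt{L_j/\mu_j})$, where $L_j$ and $\mu_j$ are curvature constants at the $j$th dyadic level. They prove that this sum is optimal on certain regular classes. With the glocal constants, the sum has the order of (2). Our results show that when smoothness changes sharply between levels, its terms must be replaced by smaller ones.

Lower bounds are also known under non-uniform smoothness. Lobanov (2026) treats $\|\nabla^2f\|\le H_0+H_1(f-f_*)$, and Rudomanov et al. (2026) treat $\|\nabla^2f\|\le L_0+L_1\|\nabla f\|$. These results concern convex functions with bounded initial distance, and are tight up to logarithms. Neither covers the glocal class.

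Several of our ingredients are known.

- Normalized gradient steps depend only on the growth of $f$ around $w_*$ (Nesterov, 2018, Section 3.2; Grimmer, 2019). This perceptron-type argument already yields a bound free of $L$, though not an optimal one.
- Line searches can replace unknown step sizes through orthogonality (Nemirovski and Yudin, 1983; Drori and Taylor, 2020).
- Our accelerated iteration and its potential function are those of Nesterov et al. (2021).
- Our lower bound uses resisting oracles and zero chains (Nemirovski and Yudin, 1983; Carmon et al., 2020) and smoothed maxima (Guzmán and Nemirovski, 2015). Drori and Taylor (2022) and Rudomanov et al. (2026) also construct chains by conjugation over a polytope.

Our contributions are the complexity formula, a method that attains it without parameters or logarithmic overhead, and a hard function that obeys the prescribed smoothness on every sublevel set.

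## 3 Smoothness Profiles

To treat all values of $\delta$ together, we assign a constant to each sublevel set.

**Definition 1.** A *profile* is a non-decreasing function $\Lambda:(0,\infty)\to[\mu,\infty)$. We call $f$ *$\Lambda$-smooth* if $\nabla f$ is $\Lambda(s)$-Lipschitz on $S_s$ for every $s>0$.

Glocal smoothness is the case where $\Lambda=L_*$ on $(0,\delta]$ and $\Lambda=L$ above $\delta$.

### 3.1 The Cost of Halving the Sub-optimality

Define an averaged profile and an associated radius by

$$
\bar\Lambda(s)=\left(\int_0^1\frac{dt}{\sqrt{\Lambda(st^2)}}\right)^{-2},
\qquad
\rho(s)=\sqrt{\frac{2s}{\bar\Lambda(s)}}=\int_0^s\frac{du}{\sqrt{2u\Lambda(u)}}. \tag{3}
$$

The function $\bar\Lambda$ is non-decreasing with $\mu\le\bar\Lambda\le\Lambda$, and $\rho$ increases strictly from $0$. It follows that

$$
\rho(s/2)\ge\rho(s)/\sqrt2,\qquad \bar\Lambda(2s)\le2\bar\Lambda(s). \tag{4}
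$$

Put $\lambda=\Lambda/\mu$ and $\bar\lambda=\bar\Lambda/\mu$. Our bounds are stated in terms of

$$
\nu(s)=\min\left\{\sqrt{\lambda(s)},\ \bar\lambda(s)\right\},
\qquad
\mathcal C(\Delta,\epsilon)=\sum_{j\ge0:\ 2^{-j}\Delta>\epsilon}\nu(2^{-j}\Delta). \tag{5}
$$

The function $\nu$ is non-decreasing and at least $1$. The first entry of the minimum is the usual accelerated cost. The second reflects smoothness at lower levels.

### 3.2 Iteration Complexity under a Smoothness Profile

The method uses two subroutines, and stops if it ever encounters a zero gradient.

**Accelerated search, $\mathrm{Acc}_N(w)$.** This subroutine runs in epochs. Initialize $c=w$ and $G=\infty$. At the start of each epoch set

$$G\leftarrow\min\{G/4,\|\nabla f(c)\|^2\},\qquad x_0=z_0=c,\qquad A_0=0.$$

Iteration $k\ge0$ of the epoch is as follows.

1. Let $y_k$ minimize $f$ on the line through $x_k$ and $z_k$, with $y_k=x_k$ if they coincide. Put $g_k=\nabla f(y_k)$.
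2. Let $x_{k+1}$ minimize $f$ on $y_k+\mathbb Rg_k$.
3. Let $a_k>0$ solve $a_k^2\|g_k\|^2=2(A_k+a_k)(f(y_k)-f(x_{k+1}))$. Set $A_{k+1}=A_k+a_k$ and $z_{k+1}=z_k-a_kg_k$.
4. If $f(c)-f(x_{k+1})\le GA_{k+1}$, start a new epoch with $c=x_{k+1}$.

After $N$ iterations in total, return the latest $x$ iterate.

**Ray search, $\mathrm{Ray}_N(w)$.** Set $y_0=w$ and $v_0=0$. For $k=0,\dots,N-1$ compute

$$
v_{k+1}=v_k+\frac{\nabla f(y_k)}{\|\nabla f(y_k)\|},\qquad
y_{k+1}=\operatorname*{argmin}_{y\in w+\mathbb Rv_{k+1}}f(y).
$$

Return the best of $y_0,\dots,y_N$.

**The method ARA.** Starting from $w=w_0$, perform the round

$$w\leftarrow\mathrm{Acc}_N(\mathrm{Ray}_N(\mathrm{Acc}_N(w)))$$

for $N=1,2,4,\dots$. An iteration of either subroutine uses one gradient and at most two line optimizations. Let $w_T$ be the best point found after $T$ such iterations.

**Theorem 1.** *Let $f$ be $\mu$-strongly convex and $\Lambda$-smooth. Then ARA satisfies $f(w_T)-f_*\le\epsilon$ for all*

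$$T\ge 6000\,\mathcal C(\Delta_0,\epsilon).$$

The method is given none of $\Lambda,\mu,f_*,\Delta_0,\epsilon$. We have not optimized the constant. The proof is in Section 3.4, after we bound the progress of each subroutine.

### 3.3 Progress of the Two Subroutines

We need three geometric facts, proved in Appendix A. Part (b) is essentially the local progress bound of Fox et al. (2026).

**Proposition 1.** *Let $f$ be $\mu$-strongly convex and $\Lambda$-smooth, and let $s>0$.*

*(a) For $y\in S_s$, put $M(z)=f(y)+\langle\nabla f(y),z-y\rangle+\frac{\Lambda(s)}2\|z-y\|^2$. If $M(z)\le f_*+s$, then $f(z)\le M(z)$.*

*(b) A GD(LO) step from $y\in S_s$ decreases $f$ by at least $\|\nabla f(y)\|^2/(2\Lambda(s))$. In particular, $\|\nabla f(y)\|^2\le2s\Lambda(s)$.*

*(c) If $y\notin S_s$, then $\langle\nabla f(y),y-w_*\rangle>\rho(s)\|\nabla f(y)\|$.*

Write $s_j=2^{-j}\Delta_0$, and let $\lambda_j,\bar\lambda_j,\rho_j,\nu_j$ denote values at $s_j$. The accelerated search achieves a level-by-level sum of the kind discussed in Section 2 (see Appendix B).

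**Lemma 1.** *The accelerated search does not increase $f$. If $w\in S_{s_p}$, $q\ge p$ and $N\ge23\sum_{j=p}^{q-1}\sqrt{\lambda_j}$, then $\mathrm{Acc}_N(w)\in S_{s_q}$. Strong convexity is needed only on $S_{s_p}$.*

The ray search depends on smoothness only at and below its target level.

**Lemma 2.** *If $w\in S_s$ and $N\ge 2s/(\mu\rho(u)^2)$, then $\mathrm{Ray}_N(w)\in S_u$.*

*Proof.* The gradient at $y_k$ is orthogonal to $v_k$ and to $y_k-w$. Hence $\|v_N\|^2=N$. If none of $y_0,\dots,y_{N-1}$ lies in $S_u$, Proposition 1(c) gives

$$N\rho(u)<\langle v_N,w-w_*\rangle\le\sqrt N\sqrt{2s/\mu}.$$

This contradicts the choice of $N$. ∎

Call an index $j$ *steep* if $\sqrt{\lambda_j}>4\bar\lambda_j$. At every other index $\sqrt{\lambda_j}\le4\nu_j$, so acceleration already has the right cost. A profile may alternate many times between steep and non-steep levels. The next lemma, also proved in Appendix B, explains why one ray search per round is nevertheless enough.

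**Lemma 3.** *Fix $p$, and let $q$ be the smallest index with $\rho_q\le\rho_p/2$. Then*

$$
\frac{2s_p}{\mu\rho_q^2}\le8\bar\lambda_p,
\qquad
\sum_{j\ge q,\ j\text{ steep}}\sqrt{\lambda_j}\le16\bar\lambda_p.
$$

### 3.4 A Three-Phase Proof of Theorem 1

*Proof.* Let $\mathcal C=\mathcal C(\Delta_0,\epsilon)$, and let $J$ be the first index with $s_J\le\epsilon$. Consider the first round with $N\ge460\,\mathcal C$. It starts in $S_{s_0}$, since neither subroutine returns a worse point than its input.

If no $j<J$ is steep, then $23\sum_{j<J}\sqrt{\lambda_j}\le92\,\mathcal C$, and the first accelerated search reaches $S_\epsilon$. Otherwise let $p<J$ be the first steep index, and take $q$ from Lemma 3. Note that $\bar\lambda_p=\nu_p\le\mathcal C$.

1. Since $23\sum_{j<p}\sqrt{\lambda_j}\le92\,\mathcal C$, the first accelerated search reaches $S_{s_p}$.
2. Since $N\ge8\bar\lambda_p$, Lemmas 2 and 3 show that the ray search reaches $S_{s_q}$. If $q\ge J$, this set lies in $S_\epsilon$.
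3. If $q<J$, Lemma 3 gives $\sum_{q\le j<J}\sqrt{\lambda_j}\le4\mathcal C+16\bar\lambda_p\le20\,\mathcal C$. The second accelerated search therefore reaches $S_\epsilon$.

This round has $N<920\,\mathcal C$. Together with all earlier rounds it uses fewer than $6N$ iterations. ∎

### 3.5 A Matching Lower Bound

We allow any deterministic algorithm that knows $\Lambda,\mu,\Delta_0,\epsilon$ and queries gradients at arbitrary points. Before each gradient query, and before its output, it may make up to $K$ free queries. A free query returns either a function value or the minimizer of $f$ on any chosen line. The integer $K$ is arbitrary, so this model includes GD(LO) and ARA.

**Theorem 2.** *Let $\Lambda\ge2\mu$ be any profile, let $\Delta_0>64\epsilon$, and let $d\ge6(K+1)\,\mathcal C(\Delta_0/2,\epsilon)$. Suppose an algorithm returns a point of $S_\epsilon$ for every $\mu$-strongly convex, $\Lambda$-smooth $f$ on $\mathbb R^d$ with $w_0\in S_{\Delta_0}$. Then its worst-case number of gradient queries is at least*

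$$2^{-22}\,\mathcal C(\Delta_0/2,\epsilon).$$

Since $\mathcal C(\Delta_0,\epsilon)=\nu(\Delta_0)+\mathcal C(\Delta_0/2,\epsilon)$, the sums in the two theorems differ only in their first term. They are within a factor of $3$ whenever $\Lambda(\Delta_0)\le4\Lambda(\Delta_0/2)$, by (4).

The proof is in Appendix C. Its main step constructs a smoothed maximum that is sharp enough at one level to hide its coordinates, yet respects the profile at every lower level.

### 3.6 Comparing to Two-Phase Bounds

Evaluating (5) for the glocal profile gives the following result (Appendix D).

**Corollary 1.** *Let $L\ge L_*\ge2\mu$, $\Delta_0>2\delta$ and $\delta\ge32\epsilon$. In sufficiently high dimension, the optimal deterministic complexity for $\mu$-strongly convex, glocally $(L,L_*,\delta)$-smooth functions is*

$$
\Theta\left(\sqrt{\kappa}\,\log\frac{\sqrt\kappa+\kappa_*\Delta_0/\delta}{\sqrt\kappa+\kappa_*}+\sqrt{\kappa_*}\,\log\frac{\delta}{\epsilon}\right), \tag{6}
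$$

*with absolute constants. It is attained by ARA.*

The first term of (6) is at most

$$\min\{\sqrt\kappa\log(\Delta_0/\delta),\ \kappa_*\Delta_0/\delta\}. \tag{7}$$

Three regimes illustrate the formula.

- If $\kappa_*\ge\sqrt\kappa$, then (6) has the same order as (2). The accelerated two-phase bound is optimal here.
- If $\kappa_*\Delta_0/\delta\le\sqrt\kappa$, the first term is $\Theta(\kappa_*\Delta_0/\delta)$. The global constant then has no effect on the complexity, whereas (1) and (2) diverge as $L$ grows.
- Between these regimes, (6) can beat both entries of (7). For $\kappa_*=2$ and $\Delta_0/\delta=\sqrt\kappa\log\kappa$, both entries have order $\sqrt\kappa\log\kappa$, while the first term of (6) has order $\sqrt\kappa\log\log\kappa$.

Despite the constant in Theorem 1, ARA never needs more than twice the iteration count (1). At any time, at least half of its iterations have belonged to accelerated searches. Each of these takes a GD(LO) step from a point no worse than the current one. By Proposition 1(b) and strong convexity, such a step contracts the gap by $1-1/\kappa$, or by $1-1/\kappa_*$ inside $S_\delta$.

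## 4 Removing the Line Searches

When the constants are known, the same complexity is achievable with the standard oracle that returns $f(w)$ and $\nabla f(w)$.

**Theorem 3.** *Let $f$ be $\mu$-strongly convex and $\Lambda$-smooth. Given $\Lambda,\mu,\Delta_0,\epsilon$, a point of $S_\epsilon$ can be found with at most $4\,\mathcal C(\Delta_0,\epsilon)$ first-order oracle calls.*

At each level the method runs either fixed-step acceleration or normalized gradient descent, whichever has the smaller bound (Appendix E). Thus (6) is also the ordinary first-order oracle complexity. Exact line searches supply adaptivity, but cannot improve the optimal order.

## 5 Other Assumptions

### 5.1 Local Strong Convexity

Fox et al. (2026) ask for an accelerated method that adapts to both $L_*$ and a local strong convexity constant $\mu_*$. ARA does this without modification. See Kuruzov et al. (2026) for related guarantees without exact line searches.

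**Corollary 2.** *In the setting of Corollary 1, suppose $f$ is also $\mu_*$-strongly convex on $S_\delta$. Then the bound (6) for ARA holds with its second term replaced by $\sqrt{L_*/\mu_*}\log(\delta/\epsilon)$.*

*Proof.* By Section 3.4, every round with $N\ge460\,\mathcal C(\Delta_0,\delta)$ ends in $S_\delta$. Apply Lemma 1 on $S_\delta$ with constant $\mu_*$ and levels $2^{-j}\delta$. Any later round with $N\ge23\sqrt{L_*/\mu_*}\lceil\log_2(\delta/\epsilon)\rceil$ then ends in $S_\epsilon$. Appendix D shows that $\mathcal C(\Delta_0,\delta)$ has the order of the first term of (6). ∎

### 5.2 Slowly Growing Profiles

Suppose that $\Lambda(s)/s$ is non-increasing. This covers $\Lambda(s)=H_0+H_1s$ and the logistic regression profile derived by Fox et al. (2026). For $0<t\le1$,

$$\lambda(st^2)\ge\max\{1,t^2\lambda(s)\}\ge t\sqrt{\lambda(s)}.$$

Substituting into (3) gives $\bar\lambda\ge\sqrt\lambda/4$. Under the hypotheses of Theorem 2, the accelerated sum $\sum_{s_j>\epsilon}\sqrt{\lambda_j}$ is therefore optimal for every such profile. In particular, the complexity for $\Lambda(s)=H_0+H_1s$ is

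$$\Theta\left(\sqrt{H_1\Delta_0/\mu}+\sqrt{H_0/\mu}\,\log(\Delta_0/\epsilon)\right).$$

## 6 Conclusion

The cost of halving the sub-optimality is the smaller of two quantities: the square root of the current condition number, and a condition number averaged over lower levels. This gives the optimal complexity under glocal smoothness and shows when the two-phase bound can be beaten.

For a general profile, our two bounds differ in the cost of the first halving. Our lower bound is deterministic and high-dimensional. We also do not know whether (5) can be attained with neither known parameters nor exact line searches.

## Appendix A: Geometry of Sublevel Sets

*Proof of Proposition 1.*

(a) Assume $z\ne y$, and write $z_t=y+t(z-y)$. Strict convexity of $M$ gives $M(z_t)<f_*+s$ for $0<t<1$.

The set of $t\in[0,1]$ with $z_t\in S_s$ is an interval $[0,\tau]$. We have $\tau>0$, because either $f(y)<f_*+s$, or else $M(z)\le f(y)$ and $z-y$ is a descent direction. Smoothness on the segment $[y,z_\tau]$ gives $f(z_\tau)\le M(z_\tau)$. If $\tau<1$, then $f(z_\tau)=f_*+s>M(z_\tau)$, a contradiction. Hence $\tau=1$.

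(b) Apply (a) to $z=y-\nabla f(y)/\Lambda(s)$.

(c) Fix a unit vector $e$ and put $\psi(t)=f(w_*+te)-f_*$, which is strictly increasing for $t\ge0$. Part (b) gives $\psi'\le\sqrt{2\psi\Lambda(\psi)}$. Integrating and using (3) yields $\rho(\psi(t))\le t$. Thus $w_*+\rho(s)e\in S_s$.

Now take $e=\nabla f(y)/\|\nabla f(y)\|$. Since $f(w_*+\rho(s)e)<f(y)$, convexity gives $\langle\nabla f(y),w_*+\rho(s)e-y\rangle<0$, as required. ∎

## Appendix B: Upper Bound Lemmas

*Proof of Lemma 1.* Consider an epoch with centre $c$, gap $e=f(c)-f_*$ and threshold $G$.

**Potential.** The line searches give $f(x_{k+1})\le f(y_k)\le f(x_k)$ and $\langle g_k,z_k-y_k\rangle=0$. For any $x$, convexity and the definition of $a_k$ imply

$$
\begin{aligned}
\tfrac12\|z_{k+1}-x\|^2-\tfrac12\|z_k-x\|^2
&=-a_k\langle g_k,y_k-x\rangle+A_{k+1}\big(f(y_k)-f(x_{k+1})\big)\\
&\le A_k\big(f(x_k)-f(x)\big)-A_{k+1}\big(f(x_{k+1})-f(x)\big).
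\end{aligned}
$$

Summing gives

$$A_k\big(f(x_k)-f(x)\big)\le\tfrac12\|c-x\|^2. \tag{8}$$

**Length of an epoch.** Proposition 1(b) gives $a_k^2\ge A_{k+1}/\Lambda(e)$. Hence

$$\sqrt{A_{k+1}}-\sqrt{A_k}\ge \frac{a_k}{2\sqrt{A_{k+1}}}\ge\frac1{2\sqrt{\Lambda(e)}}.$$

The epoch has ended once $A_k\ge e/G$. Since $G\le\|\nabla f(c)\|^2\le2e\Lambda(e)$, its length is at most

$$\left\lceil2\sqrt{e\Lambda(e)/G}\right\rceil\le4\sqrt{e\Lambda(e)/G}. \tag{9}$$

**Size of the threshold.** Let $A$ and $e^+$ be the weight and gap at the end of the epoch. In (8), take $x=(1-t)c+tw_*$ with $t=\mu A/(1+\mu A)$. Strong convexity gives

$$
e^+\le(1-t)e+\frac t2\left(\frac tA-\mu(1-t)\right)\|c-w_*\|^2=\frac e{1+\mu A}.
$$

The stopping test now yields $\mu Ae^+\le e-e^+\le GA$, so $G\ge\mu e^+$. We also have $\|\nabla f\|^2\ge2\mu(f-f_*)$ at every centre. By the update rule for $G$, every epoch therefore satisfies $G\ge\mu e/4$.

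**Summation.** Consider the epochs with $e\in(s_j/2,s_j]$. Their thresholds exceed $\mu s_j/8$ and fall by a factor of at least $4$ each time. By (9), their total length is at most

$$4\sqrt{8\lambda_j}\,\left(1+\tfrac12+\tfrac14+\cdots\right)<23\sqrt{\lambda_j}.$$

Summing over $p\le j<q$ proves the lemma. ∎

*Proof of Lemma 3.* We have $q>p$ and $\rho_{q-1}>\rho_p/2$. By (4), $\rho_q^2\ge\rho_p^2/8$, which is the first claim. Moreover, (3) gives

$$\rho_p/2\le\rho_p-\rho_q\le\sqrt{2s_p/\Lambda(s_q)},$$

so $\lambda_q\le4\bar\lambda_p$.

Assign a steep index $j\ge q$ to group $m$ if $2^{m-1}<\sqrt{\lambda_j}\le2^m$. Necessarily $m\ge3$. Let $j$ be the first member of group $m$. Splitting the first integral in (3) at $t=2^{-m/2}$ and using $\lambda\ge1$ gives

$$\bar\lambda_j^{-1/2}\le2^{-m/2}+\lambda_{j+m}^{-1/2}.$$

Steepness implies $4\bar\lambda_j<2^m$. Consequently $\lambda_{j+m}\le4\bar\lambda_j<2^m$, and so $\sqrt{\lambda_{j+m}}<2^{m-1}$. Group $m$ thus has at most $m$ members.

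If there are no groups, the second claim is trivial. Otherwise let $\hat m$ be the largest label of a non-empty group, so that $2^{\hat m-1}<\sqrt{\lambda_q}$. The sum in the lemma is at most

$$\sum_{m\le\hat m}m2^m\le\hat m2^{\hat m+1}\le4^{\hat m}<4\lambda_q\le16\bar\lambda_p.\qquad∎$$

## Appendix C: Lower Bound Results

By translating and rescaling the variable, we may assume $w_0=0$ and $\mu=1$. Then $\Lambda=\lambda\ge2$.

### C.1 Reduction to Chains

Let $E_t$ be the span of the first $t$ coordinate vectors, with $E_0=\{0\}$. A function $F$ on $\mathbb R^D$ is a *chain* if $\nabla F(E_t)\subseteq E_{t+1}$ for all $t<D$.

**Lemma 4.** *Let $F$ be a $1$-strongly convex, $\lambda$-smooth chain with $\min F=0$ and $F(0)\le\Delta_0$. Suppose $F>\epsilon$ on $E_T$ and $d\ge2(K+1)(D+1)$. Then no algorithm as in Theorem 2 always succeeds within $T$ gradient queries.*

*Proof.* For a $d\times D$ matrix $U$ with orthonormal columns $u_i$, the function

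$$f(w)=F(U^\top w)+\tfrac12\|w-UU^\top w\|^2$$

belongs to the class. We choose $u_t$ when the $t$th gradient is requested, orthogonal to the earlier columns and to every point and line queried so far, including the current point. We choose the remaining columns at the end, orthogonal to all queries and to the output. The queries and output span at most $(2K+1)(T+1)$ dimensions and $T<D$, so these choices are possible.

Suppose $t$ gradients have been returned. Every point $w$ involved in the next query has $U^\top w\in E_t$. Its value is therefore determined by $u_1,\dots,u_t$, which lets us answer value and line queries. By the chain property, its gradient is determined by $u_1,\dots,u_{t+1}$.

All answers are thus consistent with the final $f$. The output $\hat w$ has $U^\top\hat w\in E_T$, so $f(\hat w)>\epsilon$. ∎

### C.2 A Maximum with Level-Dependent Smoothing

**Lemma 5.** *Let $\ell$ be non-decreasing on $(0,\infty)$ with $\inf\ell>0$, and define $\bar\ell$ as in (3). Let $s,b,\chi>0$ and $\gamma=s/b$ satisfy*

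$$\gamma/\chi\le\ell(s),\qquad b^2\ge72s/\bar\ell(s).$$

*In any dimension there is a differentiable convex function $H\ge0$ with the following properties.*

*(i) $H(z)=0$ if every coordinate of $z$ is non-positive.*

*(ii) $\nabla H$ is $\ell(u)$-Lipschitz on $\{H\le u\}$ for every $u>0$.*

*(iii) If $z_{\max}:=\max_i z_i\ge3b+\chi$, then*

$$H(z)\le\tfrac32s+\gamma(z_{\max}-3b),\qquad\sum_i\partial_iH(z)=\gamma,$$

*and $\partial_iH(z)=0$ whenever $z_i\le z_{\max}-\chi$.*

*Proof.* Replacing $\ell$ by $\min\{\ell,\ell(s)\}$ leaves the hypotheses unchanged, so assume $\ell$ is bounded.

**A radial function that follows the profile.** Put $\tilde\ell(u)=\ell(u/3)/3$ and $P(u)=(2\int_0^u\tilde\ell)^{1/2}$. Let $\phi:[0,\infty)\to[0,\infty)$ be the inverse of $u\mapsto\int_0^u dr/P(r)$. Then $\phi'=P(\phi)$ and $\phi(0)=\phi'(0)=0$. Differentiating once more gives $\phi'(t)=\int_0^t\tilde\ell(\phi(r))\,dr$.

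Let $\Phi(p)=\phi(\|p\|)$. Its gradient is Lipschitz. Almost everywhere, its Hessian has eigenvalues $\phi''(\|p\|)$ and $\phi'(\|p\|)/\|p\|$, both in $[\inf\tilde\ell,\ \tilde\ell(\Phi(p))]$. Hence $\Phi$ is strongly convex, and it is $\tilde\ell(u)$-smooth on $\{\Phi\le u\}$. Its conjugate $\Phi^*$ is finite, differentiable and non-negative, with $\Phi^*(0)=0$.

Since $P(r)^2\ge r\tilde\ell(r/2)=r\ell(r/6)/3$,

$$\phi^{-1}(s)\le6\int_0^{s/6}\frac{du}{\sqrt{2u\ell(u)}}\le6\sqrt{2s/\bar\ell(s)}\le b.$$

By convexity, $\phi(t)\ge\gamma t$ for $t\ge b$. For $t\le b$ we have $\gamma t-\phi(t)\le s$. Therefore

$$\Phi^*(v)\le s\quad\text{whenever }\|v\|\le\gamma. \tag{10}$$

**Definition and property (i).** Let $V=\{v\ge0:\langle\mathbf1,v\rangle\le\gamma\}$ and $\alpha(v)=3b\langle\mathbf1,v\rangle-\frac32s$. Define

$$
H(z)=\max_{v\in V}\Big\{\langle v,z\rangle-\frac\chi{2\gamma}\|v\|^2-\max\{\Phi^*(v),\alpha(v)\}\Big\}. \tag{11}
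$$

The objective is $(\chi/\gamma)$-strongly concave in $v$. Thus $H$ is convex and globally $(\gamma/\chi)$-smooth, and $\nabla H(z)$ is the unique maximizer. Taking $v=0$ shows $H\ge0$. If $z\le0$, every term is non-positive, which proves (i).

**Property (ii).** Global smoothness handles $u\ge s$, so let $u<s$. Put

$$B(y)=\max_{v\in V}\{\langle v,y\rangle-\tfrac\chi{2\gamma}\|v\|^2\}\ge0.$$

For any $\theta\in[0,1]$ and any $p$, the inner maximum in (11) is at least $(1-\theta)(\langle v,p\rangle-\Phi(p))+\theta\alpha(v)$. Hence

$$
H(z)\le(1-\theta)\Phi(p)+\tfrac32\theta s+B\big(z-(1-\theta)p-3b\theta\mathbf1\big). \tag{12}
$$

Now take $v=\nabla H(z)$ and $p=\nabla\Phi^*(v)$. The optimality condition for (11) supplies weights $(1-\theta,\theta)$, supported on the active terms of the inner maximum, for which $v$ also attains the value of $B$ in (12). For this pair $(\theta,p)$, (12) is an equality.

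Suppose $H(z)<u$. All three terms in (12) are non-negative, so $\theta<2/3$ and $\Phi(p)<3u$. Thus $\Phi$ is $(\ell(u)/3)$-smooth near $p$. Apply (12) at $z+h$ with $p$ replaced by $p+h/(1-\theta)$. The argument of $B$ does not change, and $\nabla\Phi(p)=v$. For small $h$ we obtain

$$H(z+h)\le H(z)+\langle v,h\rangle+\tfrac12\ell(u)\|h\|^2.$$

The Lipschitz map $\nabla H$ therefore has derivative of norm at most $\ell(u)$ almost everywhere on the open convex set $\{H<u\}$. It is consequently $\ell(u)$-Lipschitz on that set and on its closure $\{H\le u\}$.

**Property (iii).** Consider the relaxed problem in which the inner maximum in (11) is replaced by $\alpha(v)$. The derivative of its objective in $v_i$ is $z_i-3b-\chi v_i/\gamma$. Let $v$ be its maximizer, and choose $k$ with $z_k=z_{\max}$.

If $\langle\mathbf1,v\rangle<\gamma$, the derivative in $v_k$ is positive, contradicting optimality. So $\langle\mathbf1,v\rangle=\gamma$. If $z_i\le z_k-\chi$ and $v_i>0$, moving mass from $i$ to $k$ increases the objective. So $v_i=0$ for such $i$.

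By (10), $\alpha(v)=\frac32s>\Phi^*(v)$. The relaxed objective dominates the original one and agrees with it at $v$. Hence $v=\nabla H(z)$, and all three claims follow. ∎

### C.3 Linking the Levels

Put $\sigma_j=16^{-j}\Delta_0/2$, and let $I\ge1$ be the number of indices $j\ge0$ with $\sigma_j>32\epsilon$. Those among them with $\nu(\sigma_j)\ge2^{16}$ form an initial segment $0,\dots,m-1$. In this subsection assume $m\ge1$.

Let $R_j=\sqrt{\sigma_j/8}$, so that $R_{j+1}=R_j/4$. For $j<m$ set

$$
n_j=\lfloor2^{-16}\nu(\sigma_j)\rfloor,\quad r_j=\frac{R_j}{\sqrt{n_j}},\quad b_j=\frac{r_j}4,\quad\chi_j=\frac{r_j}{32n_j},\quad\gamma_j=\frac{\sigma_j}{b_j}=32n_jr_j.
$$

Take $\ell=\lambda/4$. The two entries of the minimum defining $\nu$ give, respectively,

$$
\frac{\gamma_j}{\chi_j}=2^{10}n_j^2\le\ell(\sigma_j),\qquad b_j^2=\frac{\sigma_j}{128n_j}\ge\frac{128\,\sigma_j}{\bar\ell(\sigma_j)}.
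$$

Lemma 5 with $s=\sigma_j$ thus provides a function $H_j$ on $\mathbb R^{n_j+1}$, whose coordinates we index by $0,\dots,n_j$.

Block $j$ of our hard function has variables $y_j\in\mathbb R$ and $x_j\in\mathbb R^{n_j}$. We order the $D=\sum_{j<m}(n_j+1)$ variables as

$$y_0,\ x_{0,1},\dots,x_{0,n_0},\ y_1,\ x_{1,1},\dots.$$

With the conventions $x_{j,0}=y_j/\sqrt{n_j}$ and $y_m=0$, define

$$
t_j=\frac1{\gamma_j}\Big(r_j\sum_{i=1}^{n_j}x_{j,i}+33R_{j+1}y_{j+1}\Big),
$$

$$
z_{j,i}=3b_j+(n_j+1-i)\chi_j+x_{j,i}-t_j\qquad(0\le i\le n_j),
$$

and

$$
F=\sum_{j<m}\Big(\tfrac12\|x_j+r_j\mathbf1\|^2+\tfrac12(y_j+R_j)^2+H_j(z_j)\Big).
$$

**Lemma 6.** *The function $F$ satisfies the hypotheses on $F$ in Lemma 4 for every $T\le D/2$.*

*Proof.* It is non-negative and $1$-strongly convex. We check the remaining properties in turn, using $(n_j+1)\chi_j\le r_j/16$.

**1. Minimum.** At $x_j=-r_j\mathbf1$ and $y_j=-R_j$ for all $j<m$, we have $-t_j\le\frac{49}{512}r_j$. Therefore

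$$z_{j,i}\le\left(\tfrac34+\tfrac1{16}-1+\tfrac{49}{512}\right)r_j<0.$$

By Lemma 5(i), $F=0$ at this point.

**2. Initial value.** At the origin, Lemma 5(iii) gives $H_j\le\frac32\sigma_j+\gamma_jr_j/16=\frac74\sigma_j$. The quadratic terms contribute $R_j^2=\sigma_j/8$. Thus $F(0)\le\frac{15}8\sum_j\sigma_j\le\Delta_0$.

**3. Smoothness.** By Cauchy–Schwarz,

$$
(n_j+1)t_j^2\le\frac{2(1+33^2/16)}{1024}\big(\|x_j\|^2+y_{j+1}^2\big)\le0.4^2\big(\|x_j\|^2+y_{j+1}^2\big).
$$

The linear part of the map $(x,y)\mapsto(z_j)_{j<m}$ therefore has norm at most $1.4<\sqrt2$. On $\{F\le u\}$, every $H_j(z_j)$ is at most $u$. By Lemma 5(ii), $\nabla F$ is Lipschitz on this set with constant $1+2\ell(u)\le\lambda(u)$.

**4. Chain property.** First observe that Lemma 5(iii) applies to block $j$ whenever $x_{j,n_j}=y_{j+1}=0$. Indeed, $X=\max_{i\ge1}x_{j,i}$ is then non-negative and $t_j\le X/32$, so $\max_iz_{j,i}\ge3b_j+\chi_j$.

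Take a point of $E_t$ and a variable in position at least $t+2$. This variable, its predecessor and all later variables vanish.

If the variable is $x_{j,i}$ with $i\ge1$, the observation applies to block $j$, and $z_{j,i}=z_{j,i-1}-\chi_j$. Hence $\partial_iH_j=0$ and

$$\frac{\partial F}{\partial x_{j,i}}=r_j-\frac{r_j}{\gamma_j}\sum_k\partial_kH_j=0.$$

If the variable is $y_j$, then $j\ge1$ and the observation applies to blocks $j-1$ and $j$. All of block $j$ vanishes, so $z_{j,i}\le z_{j,0}-\chi_j$ for $i\ge1$. This forces $\partial_0H_j=\gamma_j$, and

$$
\frac{\partial F}{\partial y_j}=R_j+\frac{\gamma_j}{\sqrt{n_j}}-\frac{33R_j}{\gamma_{j-1}}\sum_k\partial_kH_{j-1}=R_j+32R_j-33R_j=0.
$$

**5. Remaining error.** If $T\le D/2$, at least half of the entries of $x_{m-1}$ vanish on $E_T$. Hence $F\ge R_{m-1}^2/4=\sigma_{m-1}/32>\epsilon$ there. ∎

### C.4 Proof of Theorem 2

Let $T_*$ be the worst-case number of gradient queries. Set $D=0$ if $m=0$. Both $D$ and $I$ are at most $\mathcal C(\Delta_0/2,\epsilon)$, so the assumed dimension is large enough for both applications of Lemma 4 below. First, Lemmas 4 and 6 give $T_*\ge D/2$.

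Levels with small $\nu$ are handled by a classical tridiagonal quadratic (Nesterov, 2018). Put $\tau=1/16$ and $a=\tau/(1-\tau)^2$. On $\mathbb R^{I+1}$ define

$$
Q(y)=\tfrac12\|y\|^2+\frac a2\sum_{i=0}^{I-1}(y_i-y_{i+1})^2+\frac{a(1-\tau)}2y_I^2,\qquad\bar y_i=\sqrt{\sigma_0}\,\tau^i.
$$

The Hessian is tridiagonal with eigenvalues in $[1,1+4a]\subset[1,2]$. For $1\le i\le I$,

$$\partial_iQ(\bar y)=\bar y_i\big(1-a(1-\tau)^2/\tau\big)=0.$$

Thus $y\mapsto Q(y+\bar y)$ is a $1$-strongly convex, $\lambda$-smooth chain with minimum $0$. Its initial value is at most $\|\bar y\|^2\le\Delta_0$. If $2T<I$, its value on $E_T$ is at least $\bar y_T^2/2=\sigma_{2T}/2>\epsilon$. Lemma 4 gives $T_*\ge I/2$.

Finally, group the dyadic levels in fours. At most two of the $\sigma_j$ lie in $(\epsilon,32\epsilon]$, and each has $\nu(\sigma_j)\le\nu(\sigma_0)$. Therefore

$$
\mathcal C(\Delta_0/2,\epsilon)\le4\sum_{\sigma_j>\epsilon}\nu(\sigma_j)\le12\sum_{j<I}\nu(\sigma_j)\le12\cdot2^{16}(D+I)\le2^{22}\,T_*.\qquad∎
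$$

## Appendix D: Evaluating the Glocal Complexity

*Proof of Corollary 1.* For $s\le\delta$ we have $\nu(s)=\sqrt{\kappa_*}$. The levels in $(\epsilon,\delta]$ therefore contribute $\Theta(\sqrt{\kappa_*}\log(\delta/\epsilon))$.

For $s>\delta$, equation (3) reads

$$\bar\lambda(s)^{-1/2}=\sqrt{\delta/s}\;\kappa_*^{-1/2}+\big(1-\sqrt{\delta/s}\big)\kappa^{-1/2}.$$

Thus $\bar\lambda(s)$ is within a factor of $4$ of $\min\{\kappa,\kappa_*s/\delta\}$. It follows that $\nu(s)$ is within an absolute factor of $\min\{\sqrt\kappa,\kappa_*s/\delta\}$, and hence of

$$h(s)=\frac{\sqrt\kappa\,\kappa_*s}{\sqrt\kappa\,\delta+\kappa_*s}.$$

The function $h$ is increasing and satisfies $h(2s)\le2h(s)$. Because $\Delta_0>2\delta$, its sum over the levels in $(\delta,\Delta_0]$ is within an absolute factor of

$$\int_\delta^{\Delta_0}h(s)\frac{ds}s=\sqrt\kappa\log\frac{\sqrt\kappa+\kappa_*\Delta_0/\delta}{\sqrt\kappa+\kappa_*}.$$

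Finally, $\Lambda(\Delta_0)=\Lambda(\Delta_0/2)$ and (4) give $\nu(\Delta_0)\le2\nu(\Delta_0/2)$. Hence $\mathcal C(\Delta_0,\epsilon)\le3\,\mathcal C(\Delta_0/2,\epsilon)$, and Theorems 1 and 2 match. ∎

## Appendix E: Fixed Step Size Results

*Proof of Theorem 3.* It suffices to move from $c\in S_s$ to $S_{s/2}$ in at most $4\nu(s)$ calls. We use the cheaper of two procedures, recalling that $\|c-w_*\|^2\le2s/\mu$.

**Normalized steps.** Set $y_0=c$ and $y_{k+1}=y_k-\rho(s/2)\nabla f(y_k)/\|\nabla f(y_k)\|$. While $y_k\notin S_{s/2}$, Proposition 1(c) gives

$$\|y_{k+1}-w_*\|^2<\|y_k-w_*\|^2-\rho(s/2)^2.$$

By (4), the best of the first $\lceil2\bar\lambda(s)\rceil\le3\bar\lambda(s)$ queried points lies in $S_{s/2}$.

**Accelerated steps.** Set $x_0=y_0=c$ and

$$x_{k+1}=y_k-\nabla f(y_k)/\Lambda(s),\qquad y_{k+1}=x_{k+1}+\beta_k(x_{k+1}-x_k).$$

Here $\beta_k=(t_k-1)/t_{k+1}\in[0,1]$, with $t_0=1$ and $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$. Let $M_k$ be the model of Proposition 1(a) at $y_k$, so that

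$$M_k(z)=M_k(x_{k+1})+\tfrac{\Lambda(s)}2\|z-x_{k+1}\|^2.$$

We extend the usual energy argument for $x_k$ (see Fercoq and Qu, 2019) to the query points. We claim that $y_k\in S_s$ and $M_k(x_k)\le f_*+s$ for all $k$. This is clear for $k=0$. If it holds at $k$, then

$$M_k(x_{k+1})\le M_k(y_{k+1})\le M_k(x_k)\le f_*+s.$$

Proposition 1(a) gives $f(x_{k+1})\le M_k(x_{k+1})$ and $y_{k+1}\in S_s$. By convexity,

$$M_{k+1}(x_{k+1})\le f(x_{k+1})+\tfrac{\Lambda(s)}2\|x_{k+1}-y_{k+1}\|^2\le M_k(y_{k+1})\le f_*+s,$$

which completes the induction.

The analysis of Beck and Teboulle (2009, Lemma 2.3 and Theorem 4.4) uses smoothness only through the inequalities $f(x_{k+1})\le M_k(x_{k+1})$, which we have just verified. It gives

$$f(x_N)-f_*\le\frac{2\Lambda(s)\|c-w_*\|^2}{(N+1)^2}\le\frac{4\lambda(s)\,s}{(N+1)^2}.$$

Thus $N=\lceil\sqrt{8\lambda(s)}\rceil\le4\sqrt{\lambda(s)}$ calls suffice. Summing over the dyadic levels proves the theorem. ∎
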